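# Lipschitz Dependence on the Exponent in $p$-Laplace Problems, up to $p=\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the solutions of two standard $p$-Laplace problems depend Lipschitz continuously on the exponent. The estimates hold in the maximum norm, in every dimension $d\ge2$, and with no assumption on critical points. For $-\Delta_pu_p=1$ with zero boundary values, on a bounded open set with a uniform exterior ball condition, we obtain $\|u_p-u_q\|_\infty\le C|1/p-1/q|$ for $2\le p,q\le\infty$. For $p$-harmonic functions with Hölder boundary data on an arbitrary bounded open set, we obtain $\|u_p-u_q\|_\infty\le C|p^{-1/2}-q^{-1/2}|$ for $p,q\in[p_0,\infty]$, where $p_0>d$. In particular, these functions converge to their infinity harmonic limit at the rate $p^{-1/2}$, which improves Bungert's general rate $p^{-1/4}$. For either problem on a fixed domain, a DeepONet of latent dimension $n$ can therefore represent the whole family with error $O(1/n)$. For the first problem on an annulus, no such network has error below $cn^{-3/2}/\log n$.

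**Keywords:** $p$-Laplacian; infinity Laplacian; dependence on the exponent; convergence rate; operator learning; Kolmogorov width

## 1. Introduction

In many uses of the $p$-Laplacian the exponent is a parameter that is varied. Large exponents approximate distance functions and optimal Lipschitz extensions [2, 3], and solvers reach them by continuation from small ones. It then matters how fast the solution moves when $p$ changes.

The question is central to the work of Au Yeung, Cheung, Potgieter, Ruuth and See [1]. They train Deep Operator Networks (DeepONets) with $p$ as an input, and use them to interpolate between finite exponents and the limit $p=\infty$. Their approximation result [1, Prop. 5.1] assumes that the solution map is continuous in the maximum norm. It is restricted to a bounded range of $p$ and gives no rate.

Qualitative continuity in $p$ goes back to Lindqvist [4]. Kurkinen and Liu [5] recently obtained explicit rates for parabolic equations, and they name rates for more general elliptic problems as a direction for future work. At the endpoint, Bungert [6] proved that $p$-harmonic functions with Lipschitz data converge to the infinity harmonic function at the rate $p^{-1/4}$. He obtained $p^{-1/2}$ when the gradient of the limit is bounded away from zero. Rates for the convergence of the $p$-Poisson solution to the distance function are studied in [7]. An endpoint rate, however, does not control the difference quotient between two nearby exponents.

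The obstacle is that $\partial_pu_p$ formally solves a linear equation with the weight $|\nabla u_p|^{p-2}$. This weight degenerates on the critical set, about which little is known when $d\ge3$. We avoid studying that set by building barriers for $\partial_pu_p$ out of $|\nabla u_p|$ itself. This gives three results.

1. Under a uniform exterior ball condition, the solution of $-\Delta_pu_p=1$ with zero boundary values is Lipschitz in $1/p$ for $p\in[2,\infty]$, jointly with the domain (Theorem 4.1). On an annulus it is not differentiable at $1/p=0$, so the regularity cannot be raised to $C^1$.
2. The $p$-harmonic extension of fixed boundary data is Lipschitz in $p^{-1/2}$ for $p\in[p_0,\infty]$ (Theorem 4.2). If $p_0>d$, this holds for Hölder data on every bounded open set. For any $p_0>1$, it holds for $C^{1,1}$ data under the exterior ball condition.
3. For these families, interpolation from $n$ exponents has error $O(1/n)$. On an annulus, this order is optimal up to a logarithm among stable rules, and the error of every DeepONet decays at best algebraically in its latent dimension (Section 5).

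Several ingredients are borrowed. Differentiating a regularized equation in a parameter and estimating through the linearized operator is Evans's approach to vanishing viscosity [8]. Evans and Smart [9] derived related Hessian estimates for a regularized infinity Laplacian. Using functions of the gradient as subsolutions is Bernstein's method, applied to the $p$-Poisson problem by Payne and Philippin [10]. The first inequality of Lemma 3.2 is a refined Kato inequality of the kind used by Kotschwar and Ni [11]. What appears to be new is the choice of barriers, in particular their localization to dyadic ranges of the gradient.

Section 2 sets up the problems and their regularization, and Section 3 treats the linearized operator. Section 4 contains the two Lipschitz estimates. Section 5 applies them to DeepONets, and Section 6 lists what is left unresolved.

## 2. Model problems and regularization

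Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, and put $d_\Omega(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. We consider

$$
-\Delta_pu_p=f\ \text{ in }\Omega,\qquad u_p=g\ \text{ on }\partial\Omega,\qquad \Delta_pu=\nabla\cdot(|\nabla u|^{p-2}\nabla u),
$$

with $u_p\in W^{1,p}_{\rm loc}(\Omega)\cap C(\overline\Omega)$, in two cases.

* In the *distance problem*, $f=1$ and $g=0$. Then $u_p\to u_\infty:=d_\Omega$ uniformly as $p\to\infty$ [2].
* In the *homogeneous problem*, $f=0$. Here $u_\infty$ denotes the unique viscosity solution of $\Delta_\infty u=0$ with boundary values $g$ [3]. Every uniform limit of $u_p$ as $p\to\infty$ equals $u_\infty$ [2].

We say that $\Omega$ satisfies the *exterior ball condition with radius $\rho$* if every point of $\partial\Omega$ lies on the boundary of a ball $B_\rho(y)$ disjoint from $\Omega$. Under this condition both problems are uniquely solvable. If $p>d$, the homogeneous problem is uniquely solvable for every bounded open set and every continuous $g$ [12]. We write $[\,\cdot\,]_\alpha$ for the Hölder seminorm.

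For $0<\eta\le1$ and $g\in C^{1,1}(\mathbb R^d)$, let $u=u_p^\eta\in g+W_0^{1,p}(\Omega)$ solve

$$
-\nabla\cdot(V^{p-2}\nabla u)=f,\qquad V=(\eta^2+|\nabla u|^2)^{1/2}. \tag{2.1}
$$

This is the flux regularization used in [1]. Its solution minimizes a strictly convex energy and obeys the comparison principle. Set

$$
\xi=\frac{\nabla u}{V},\qquad \theta=|\xi|^2<1,\qquad A=I+(p-2)\,\xi\otimes\xi,\qquad m=(1-\theta)+(p-1)\theta .
$$

The matrix $A$ has eigenvalue $m$ in the direction of $\xi$ and eigenvalue $1$ in the orthogonal directions. In nondivergence form, (2.1) reads $A:D^2u=-fV^{2-p}$.

**Lemma 2.1 (A priori bounds).** *Let $\Omega$ satisfy the exterior ball condition with radius $\rho$, and let $\operatorname{diam}\Omega\le D$.*

*(a) For the distance problem with $p\ge2$,*
$$
0\le u\le Z^{1/(p-1)}d_\Omega,\qquad |\nabla u|^{p-1}\le Z:=\max\Big\{1,\frac{(\rho+D)^d}{d\rho^{d-1}}\Big\}.
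$$

*(b) For the homogeneous problem with $p\ge p_0>1$, we have $|\nabla u|\le L$, where $L$ depends only on $d,p_0,\rho,D$ and $\|\nabla g\|_{W^{1,\infty}}$.*

*(c) In (b), suppose also that $p_0>d$, $D\le1$, $0<\alpha<\frac{p_0-d}{p_0-1}$ and $[g]_\alpha\le1$. Then $[u]_\alpha\le1$ for all $\eta\le\eta_0(d,p_0,\alpha)$.*

*Proof.* Comparing $u$ with its translates shows that the maximum of $u(x+z)-u(x)$ over $x,x+z\in\overline\Omega$ is attained with one of the two points on $\partial\Omega$. It therefore suffices to bound $|u(x)-g(x_0)|$ for $x_0\in\partial\Omega$. Let $B_\rho(y)$ be an exterior ball at $x_0$, and write $r=|x-y|$.

(a) Define $h(r)$ by $h(\rho)=0$ and
$$
(\eta^2+h'^2)^{(p-2)/2}h'=\frac{(\rho+D)^d-r^d}{d\,r^{d-1}}.
$$
This function solves (2.1), and $0\le h'\le Z^{1/(p-1)}$ on $[\rho,\rho+D]$. Comparison gives $0\le u\le h$.

(b) Let $h=g+G(r)$ with $G(r)=\Lambda(1-e^{-\lambda(r-\rho)})$. Given $\lambda$, choose $\Lambda$ so that $G'\ge4(1+\|\nabla g\|_\infty+\|D^2g\|_\infty)$ on $[\rho,\rho+D]$. With $\xi$ and $A$ formed from $h$, we have $\xi\cdot\nabla r\ge1/2$, and hence $A\nabla r\cdot\nabla r\ge(p-1)/4$. Thus
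$$
A:D^2h\le G'\big[-\lambda(p-1)/4+(p+d)(1+1/\rho)\big]\le0
$$
for large $\lambda=\lambda(d,p_0,\rho)$. Hence $u\le g+G$, and in the same way $u\ge g-G$.

(c) For $h=|x-x_0|^\alpha$ we have
$$
A:D^2h=\alpha|x-x_0|^{\alpha-2}\big(d-1-(1-\alpha)m\big).
$$
Since $|\nabla h|\ge\alpha$ in $\Omega$, we have $m\ge(p_0-1)\alpha^2/(\alpha^2+\eta^2)$. For small $\eta$ the expression is negative, so $g(x_0)\pm h$ are barriers. ∎

In these cases (2.1) is uniformly elliptic for fixed $\eta$, so $u$ is smooth in $\Omega$. As $\eta\to0$, the functions $u_p^\eta$ are equi-Lipschitz, and every limit minimizes the unregularized energy. Hence $u_p^\eta\to u_p$ uniformly.

## 3. The linearized operator

Throughout this section we are in case (a) or (b) of Lemma 2.1. Define

$$
\mathcal L\varphi=V^{2-p}\,\nabla\cdot(V^{p-2}A\nabla\varphi),\qquad N=\xi\cdot D^2u\,\xi .
$$

**Lemma 3.1 (Differentiation in $p$).** *For fixed $\eta$, the map $p\mapsto u_p^\eta$ is differentiable into $C(\overline\Omega)$. Its derivative $w$ is smooth in $\Omega$, vanishes on $\partial\Omega$, and satisfies*
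$$
\mathcal Lw=fV^{2-p}\log V-N. \tag{3.1}
$$
*If $B\in C^2(\Omega)$ is bounded and nonnegative and $\mathcal LB\ge|\mathcal Lw|$, then $|w|\le\sup_\Omega B$.*

*Proof.* Write $a_s(\zeta)=(\eta^2+|\zeta|^2)^{(s-2)/2}\zeta$. The quotient $w_s=(u_s^\eta-u)/(s-p)\in H_0^1(\Omega)$ solves $\nabla\cdot(M_s\nabla w_s+F_s)=0$, where
$$
M_s=\int_0^1Da_s\big((1-\sigma)\nabla u+\sigma\nabla u_s^\eta\big)\,d\sigma,\qquad F_s=\frac{a_s(\nabla u)-a_p(\nabla u)}{s-p}.
$$
For $s$ near $p$, Lemma 2.1 shows that $M_s$ is bounded and uniformly elliptic and that $F_s$ is bounded, with constants depending on $\eta$. By the energy estimate and the global De Giorgi–Nash estimates [13, Thms. 8.16 and 8.29], $w_s$ is bounded in $H_0^1(\Omega)$ and in a Hölder space on $\overline\Omega$.

In particular $\nabla u_s^\eta\to\nabla u$ in $L^2$. Hence $M_s\to V^{p-2}A$ and $F_s\to V^{p-2}\log V\,\nabla u$, boundedly and in measure. Therefore $w_s$ converges uniformly to the unique $H^1_0$ solution of the limiting linear equation. That equation is (3.1), because $\nabla u\cdot\nabla\log V=N$.

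Finally, $\mathcal L(B\pm w)\ge0$, and the upper limit of $B\pm w$ at $\partial\Omega$ is at most $\sup B$. The maximum principle gives $\pm w\le B\pm w\le\sup B$. ∎

We next compute the action of $\mathcal L$ on functions of $V$. Differentiating (2.1) gives $\mathcal Lu_k=0$ for each partial derivative $u_k$. By the chain rule,

$$
\mathcal L\,\Phi(V)=\frac{\Phi'(V)}{V}\,Q+\Phi''(V)\,\Gamma, \tag{3.2}
$$

where
$$
Q=\sum_{k,l}(\delta_{kl}-\xi_k\xi_l)\,A\nabla u_k\cdot\nabla u_l,\qquad \Gamma=A\nabla V\cdot\nabla V .
$$

At a given point, rotate the coordinates so that $\xi=\sqrt\theta\,e_1$. Put $X=\sum_{j\ge2}u_{1j}^2$ and $Y=\sum_{i,j\ge2}u_{ij}^2$. Then

$$
Q=(1-\theta)(mu_{11}^2+X)+mX+Y,\qquad \Gamma=\theta(mu_{11}^2+X),\qquad N=\theta u_{11}, \tag{3.3}
$$

and the equation becomes

$$
mu_{11}+\sum_{j\ge2}u_{jj}=-fV^{2-p}. \tag{3.4}
$$

**Lemma 3.2 (The homogeneous case).** *Let $f=0$ and $p\ge p_0>1$. Then*
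$$
\Gamma\le\frac{d-1}{p-1}\,Q,\qquad |N|\le\frac{\sqrt{(d-1)Q}}{p-1}.
$$
*Moreover, $\mathcal L\varphi=A:D^2\varphi+b\cdot\nabla\varphi$ with $|b|\le C(p_0)\sqrt{pQ}/V$.*

*Proof.* By (3.4) and the Cauchy–Schwarz inequality, $Y\ge m^2u_{11}^2/(d-1)$. Thus
$$
Q\ge mX+Y\ge\frac{m}{d-1}\,(X+mu_{11}^2).
$$
Both inequalities now follow from (3.3) and $m\ge(p-1)\theta$.

The operator $V^{p-2}\mathcal L$ is the linearization of $V^{p-2}A:D^2u$. Since $A:D^2u=0$, the variation of the factor $V^{p-2}$ does not contribute. Varying $A$ gives $b=2(p-2)V^{-1}(I-\xi\otimes\xi)D^2u\,\xi$. Therefore
$$
V^2|b|^2=4(p-2)^2\theta\big((1-\theta)^2u_{11}^2+X\big)\le4(p-2)^2\frac{\theta}{m}\,Q\le\frac{4(p-2)^2}{p-1}\,Q.\qquad∎
$$

## 4. Dependence on the exponent

### 4.1. The distance problem

We write $u_{p,\Omega}$ for the solution of the distance problem, extended by zero to $\mathbb R^d$.

**Theorem 4.1 (Lipschitz dependence for the distance problem).** *Let $\Omega$ and $\Omega'$ have diameter at most $D$ and satisfy the exterior ball condition with radius $\rho$. Then, for all $2\le p,q\le\infty$,*
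$$
\|u_{p,\Omega}-u_{q,\Omega'}\|_\infty\le C(d,\rho,D)\left(\Big|\frac1p-\frac1q\Big|+\|d_\Omega-d_{\Omega'}\|_\infty\right).
$$

*Proof.* We first vary the exponent and then the domain.

*1. Varying the exponent.* Fix $P<\infty$, and let $2\le p\le P$. Put $z=V^{p-1}$. By Lemma 2.1(a), $z\le2Z$ when $\eta$ is small in terms of $P$. In the coordinates of (3.3), let
$$
E=V^{2p-4}(m^2u_{11}^2+Y).
$$
Equation (3.4) with $f=1$ gives $E\ge1/d$. Since $m\ge(p-1)\theta$, we also have $V^{p-2}|N|\le\sqrt E/(p-1)$. Hence (3.1) yields

$$
V^{p-2}|\mathcal Lw|\le\frac{|\log z|+\sqrt E}{p-1}\le\frac{d\,(1+|\log z|)}{p-1}\,E. \tag{4.1}
$$

Take $\Phi(V)=\frac{2}{p+1}V^{(p+1)/2}$, so that $\Phi'(V)=z^{1/2}$. By (3.3),
$$
Q+\frac{p-1}2\,\Gamma\ge Y+mu_{11}^2\Big(1-\theta+\frac{p-1}{2}\,\theta\Big)\ge\frac12(Y+m^2u_{11}^2).
$$
Thus (3.2) gives

$$
V^{p-2}\mathcal L\,\Phi(V)=V^{p-3}z^{1/2}\Big(Q+\frac{p-1}2\,\Gamma\Big)\ge\frac12z^{-1/2}E. \tag{4.2}
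$$

The function $z^{1/2}(1+|\log z|)$ is bounded on $(0,2Z]$. By (4.1) and (4.2), the barrier $B=C\,\Phi(V)/(p-1)$ therefore satisfies $\mathcal LB\ge|\mathcal Lw|$ for some $C=C(d,Z)$. Since $\Phi(V)\le2(2Z)^{3/2}/(p+1)$, Lemma 3.1 gives
$$
|\partial_pu_p^\eta|\le Cp^{-2}.
$$
Integrate in $p$ and let $\eta\to0$. The constant does not depend on $P$, so the estimate holds for all finite exponents and passes to the limit $q=\infty$.

*2. Varying the domain.* By Lemma 2.1(a), $0\le u_{p,\Omega}\le Zd_\Omega$, and likewise for $\Omega'$. Outside $\Omega\cap\Omega'$, one of the two distance functions vanishes, so there
$$
|u_{p,\Omega}-u_{p,\Omega'}|\le Z\|d_\Omega-d_{\Omega'}\|_\infty .
$$
The comparison principle extends this bound to $\Omega\cap\Omega'$. For $p=\infty$ the bound is immediate. ∎

The theorem covers bounded convex domains and bounded $C^{1,1}$ domains. These include all domains in the distance-to-boundary experiments of [1]. Its order in $1/p$ is exact: in the unit ball, $u_p(0)=(1-1/p)\,d^{-1/(p-1)}$.

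### 4.2. The homogeneous problem

When $f=0$, the lower bound $E\ge1/d$ is lost. We replace it by a function that is convex in the direction of $\nabla u$, chosen separately for each dyadic range of $V$.

**Theorem 4.2 (Lipschitz dependence for $p$-harmonic functions).** *Assume one of the following.*

*(i) The set $\Omega$ is bounded and open, $g\in C^{0,\alpha}(\partial\Omega)$ with $0<\alpha\le1$, and $p_0>d$.*

*(ii) The bounded open set $\Omega$ satisfies the exterior ball condition with radius $\rho$, $g\in C^{1,1}(\mathbb R^d)$, and $p_0>1$.*

*Then the solutions of the homogeneous problem satisfy*
$$
\|u_p-u_q\|_{L^\infty(\Omega)}\le C\left(\frac1{\sqrt p}-\frac1{\sqrt q}\right)\qquad\text{for all }p_0\le p\le q\le\infty .
$$
*In case (i), $C=C(d,p_0,\alpha)\,[g]_\alpha(\operatorname{diam}\Omega)^\alpha$. In case (ii), $C$ depends only on $d,p_0,\rho,\operatorname{diam}\Omega$ and $\|\nabla g\|_{W^{1,\infty}}$.*

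*Proof.* After some reductions, we construct a barrier for one range of $V$ and then sum over the ranges.

*1. Reductions.* By translation and scaling, assume $0\in\Omega$ and $\operatorname{diam}\Omega\le1$. In case (i), assume also that $[g]_\alpha\le1$, and decrease $\alpha$ so that $\alpha<(p_0-d)/(p_0-1)$.

In case (i), extend $g$ to $\mathbb R^d$ with the same seminorm and mollify it to obtain $g_j\to g$. Exhaust $\Omega$ by smooth open sets $\Omega_j$. By comparison, the solution with data $g_j$ on $\Omega_j$ differs from $u_p$ by at most $\max_{\partial\Omega_j}|g_j-u_p|$, which tends to zero. We may thus assume that $\Omega$ and $g$ are smooth, provided the final constant depends only on $d,p_0,\alpha$. Lemma 2.1(b) then applies in both cases, and in case (i) we also have $[u]_\alpha\le1$ for small $\eta$.

Fix $0<\beta<(p_0-1)/(d-1)$, with $\beta>1$ in case (i) and $\beta<1$ in case (ii). Put
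$$
\phi(t)=\int_0^t(1+\sigma)^{-\beta}\,d\sigma .
$$
In case (i) the function $\phi$ is bounded. In case (ii) it satisfies $\phi(t)\le Ct^{1-\beta}$.

*2. A barrier for one range of the gradient.* Let $K,\ell>0$ and $0<\kappa\le1$. Suppose that $\psi\in C^2(\Omega)$ satisfies

$$
0\le\psi\le1,\qquad|\nabla\psi|\le\frac1\ell,\qquad A:D^2\psi\ge\frac{\kappa p}{\ell^2}\qquad\text{on }S_K:=\{K/2\le V\le4K\}. \tag{4.3}
$$

We claim that there is $B_K\in C^2(\Omega)$ with

$$
\mathcal LB_K\ge|N|\,\mathbf 1_{\{K\le V\le2K\}},\qquad 0\le B_K\le C_\kappa\,p^{-3/2}K\ell\,\big(1+\phi(V/K)\big), \tag{4.4}
$$

where $C_\kappa$ depends only on $\kappa,d,p_0,\beta$.

Since $t\phi''(t)\ge-\beta\phi'(t)$, formula (3.2) and Lemma 3.2 give

$$
\mathcal L\,\phi(V/K)\ge\frac{\phi'(V/K)}{KV}\,(Q-\beta\Gamma)\ge c\,\frac{Q}{K^2}\,\mathbf 1_{S_K}. \tag{4.5}
$$

Choose $\zeta\in C_c^\infty(1/2,4)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1,2]$, and let $\chi=\zeta(V/K)^2$. Then
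$$
\mathcal L(\chi\psi)=\chi\,A:D^2\psi+\chi\,b\cdot\nabla\psi+2A\nabla\chi\cdot\nabla\psi+\psi\,\mathcal L\chi .
$$
All terms vanish outside $S_K$. On $S_K$, formula (3.2), Lemma 3.2 and the bound $A\le pI$ give
$$
|\mathcal L\chi|\le\frac{CQ}{K^2},\qquad|\chi\,b\cdot\nabla\psi|+2|A\nabla\chi\cdot\nabla\psi|\le C\,\frac{\sqrt{\chi\,p\,Q}}{K\ell}.
$$
Young's inequality now yields
$$
\mathcal L(\chi\psi)\ge\frac{\kappa p\,\chi}{2\ell^2}-\frac{CQ}{\kappa K^2}\,\mathbf 1_{S_K}.
$$

By (4.5), for large $C_\kappa$ the function $H=\chi\psi+C_\kappa\phi(V/K)$ satisfies $\mathcal LH\ge0$ in $\Omega$. Where $K\le V\le2K$, it satisfies
$$
\mathcal LH\ge\frac{\kappa p}{2\ell^2}+\frac Q{K^2}\ge\frac{\sqrt{2\kappa pQ}}{K\ell}\ge c_\kappa\,\frac{p^{3/2}|N|}{K\ell}.
$$
The last inequality is the bound on $N$ from Lemma 3.2. Thus $B_K=c_\kappa^{-1}p^{-3/2}K\ell H$ satisfies (4.4).

*3. The quadratic choice of $\psi$.* We use the finitely many values $K=2^j\eta\le\sup V$, $j\ge0$. Since $V\ge\eta$, the sets $\{K\le V\le2K\}$ cover $\Omega$.

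For $\psi=|x|^2/2$ we may take $\ell=1$, and
$$
A:D^2\psi=d-1+m\ge1+(p-1)\theta .
$$
If $j\ge2$, then $\theta\ge3/4$ on $S_K$, and (4.3) holds with $\kappa=3/4$.

If $j=0$ or $j=1$, then (4.3) holds with $\kappa=1/p$. These two barriers are bounded by $C(p)\,\eta\,\big(1+\phi((L+1)/\eta)\big)$. This tends to zero with $\eta$, uniformly for bounded $p$.

In case (ii) we use this choice for every $K$. Since $V\le L+1$ and $\phi(t)\le Ct^{1-\beta}$, summing a geometric series gives

$$
\sum_KB_K\le C(L+1)\,p^{-3/2}+o(1)\qquad(\eta\to0). \tag{4.6}
$$

In case (i) we use it only for $K\le1$. Since $\phi$ is bounded, these barriers sum to at most $Cp^{-3/2}+o(1)$.

*4. Large gradients in case (i).* Let $K>1$ and $\eta\le1/4$. Extend $u$ to $\mathbb R^d$ with $[u]_\alpha\le1$, and let $\bar u$ be its mollification at scale $r$. Then
$$
|u-\bar u|\le r^\alpha,\qquad|\nabla\bar u|\le Cr^{\alpha-1},\qquad|D^2\bar u|\le Cr^{\alpha-2}.
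$$
Choose $r$ by $r^{\alpha-1}=\delta K$, where $\delta=\delta(d,p_0)$ is small. Put $v=u-\bar u$ and $\psi=r^{-2\alpha}v^2$, so that $0\le\psi\le1$.

On $S_K$ we have $\theta\ge3/4$, $|\nabla u|\ge K/3$ and $|\nabla\bar u|\le K/12$. The component of $\nabla v$ in the direction of $\nabla u$ is therefore at least $K/4$. It follows that $A\nabla v\cdot\nabla v\ge mK^2/16\ge cpK^2$. Since $A:D^2u=0$,
$$
A:D^2\psi=2r^{-2\alpha}\big(A\nabla v\cdot\nabla v-v\,A:D^2\bar u\big)\ge2r^{-2\alpha}pK^2(c-C\delta^2)\ge c\,pK^2r^{-2\alpha}.
$$
Also $|\nabla\psi|\le10Kr^{-\alpha}$ on $S_K$. Hence (4.3) holds with $\ell=r^\alpha/(10K)$ and $\kappa=\kappa(d,p_0)$.

For this choice, $K\ell=CK^{-\alpha/(1-\alpha)}$, which is summable over our values $K>1$. Since $\phi$ is bounded, we obtain, together with Step 3,

$$
\sum_KB_K\le C(d,p_0,\alpha)\,p^{-3/2}+o(1)\qquad(\eta\to0). \tag{4.7}
$$

*5. Conclusion.* The sum $B=\sum_KB_K$ satisfies $\mathcal LB\ge|N|=|\mathcal Lw|$. Lemma 3.1, with (4.6) or (4.7), gives
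$$
|\partial_pu_p^\eta|\le Cp^{-3/2}+o(1),
$$
uniformly for bounded $p$. Integrating from $p$ to $q<\infty$ and letting $\eta\to0$ proves the estimate for finite exponents. It follows that $u_q$ converges uniformly as $q\to\infty$. Its limit is $u_\infty$, which gives the remaining case. ∎

Taking $q=\infty$ in case (i) gives $\|u_p-u_\infty\|_\infty\le Cp^{-1/2}$, with no lower bound on $|\nabla u_\infty|$ and no regularity of $\partial\Omega$.

The restriction $p_0>d$ is needed in case (i). On the punctured unit ball, $u_p=|x|^\gamma$ with $\gamma=(p-d)/(p-1)$ has boundary values independent of $p$. Its derivative satisfies $\|\partial_\gamma|x|^\gamma\|_\infty=1/(e\gamma)$, which is unbounded as $p\downarrow d$.

## 5. DeepONet approximation

A DeepONet of latent dimension $n$ has the form $\sum_{k=1}^nb_k\,t_k(x)$. The branch networks $b_k$ depend on the parameters, and the trunk networks $t_k$ depend on $x$. The results below concern the latent dimension. They do not bound the size of these subnetworks or address their training.

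### 5.1. Upper bounds

**Corollary 5.1 (Approximation rates up to $p=\infty$).**

*(a) Let the open sets $\Omega_\mu$, $\mu\in[0,1]^l$ with $l\ge0$, lie in a fixed ball and satisfy the exterior ball condition with a common radius. Assume that $\mu\mapsto d_{\Omega_\mu}$ is Lipschitz in the maximum norm. Then, for each $n$, some $\tanh$ DeepONet with latent dimension $n$ and branch input $(1/p,\mu)$ approximates $u_{p,\Omega_\mu}$ on that ball with error at most $Cn^{-1/(l+1)}$, uniformly in $\mu$ and $p\in[2,\infty]$.*

*(b) Under the hypotheses of Theorem 4.2, some $\tanh$ DeepONet with latent dimension $n$ and branch input $p^{-1/2}$ approximates $u_p$ on $\overline\Omega$ with error at most $C/n$, uniformly in $p\in[p_0,\infty]$.*

*Proof.* By Theorems 4.1 and 4.2, the solution is a Lipschitz function of the branch input, which ranges over a compact box. Piecewise multilinear interpolation on a uniform grid with at most $n$ nodes has the stated error. The interpolant is a sum of at most $n$ products of a hat function and a solution. Each factor is continuous on a compact set, so it can be approximated uniformly by $\tanh$ networks [14]. ∎

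Part (a) applies to the family of ellipses in [1], without a continuity hypothesis and without an upper bound on $p$.

### 5.2. Lower bounds

All outputs of a DeepONet lie in one $n$-dimensional space, so linear approximation bounds its error from below, as observed in [15]. We use the familiar fact that a moving singularity obstructs linear approximation. Here the singularity is a ridge that moves with $p$.

**Theorem 5.2 (Lower bounds on an annulus).** *Let $u_p$, $2\le p\le\infty$, solve the distance problem on $\Omega=\{1<|x|<3\}$.*

*(a) The curve $1/p\mapsto u_p\in C(\overline\Omega)$ is not differentiable at $1/p=0$.*

*(b) For every $\Lambda\ge1$ there is $c>0$ such that, for all large $n$ and all $p_1,\dots,p_n\in[2,\infty]$,*
$$
\sup_{2\le p<\infty}\ \inf_{\sum|b_k|\le\Lambda}\Big\|u_p-\sum_{k=1}^nb_ku_{p_k}\Big\|_\infty\ge\frac{c}{n\log n}.
$$

*(c) There is $c>0$ such that, for all large $n$ and every subspace $W\subset C(\overline\Omega)$ of dimension at most $n$,*
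$$
\sup_{2\le p<\infty}\operatorname{dist}(u_p,W)\ge\frac{c}{n^{3/2}\log n}.
$$

*Proof.* We locate the ridge and then detect it with second differences.

*1. The ridge.* Put $t=1/(p-1)\in[0,1]$ and write $u_p(x)=U_t(|x|)$. Integrating the equation gives
$$
U_t'(r)=\operatorname{sgn}(R-r)\,|J(r,R)|^t,\qquad J(r,R)=\frac{R^d-r^d}{d\,r^{d-1}} .
$$
The radius $R=R(t)\in(1,3)$ is the unique zero of
$$
F(R,t)=\int_1^R|J|^t\,dr-\int_R^3|J|^t\,dr .
$$
The function $|J|$ is $|R-r|$ times a smooth positive factor. Rescaling both integrals to $[0,1]$ shows that $F$ is smooth near $(2,0)$. We have $F(R,0)=2R-4$, so $R(0)=2$.

For $0<\sigma<1$ we have $|J(2-\sigma,2)|>\sigma>|J(2+\sigma,2)|$. Hence $\partial_tF(2,0)>0$, and $R'(0)\ne0$.

As $t\to0$, the quotient $(U_t(r)-U_0(r))/t$ tends to $\int_1^r\log|J(\sigma,2)|\,d\sigma$ for $r<2$, and to $\int_r^3\log|J(\sigma,2)|\,d\sigma$ for $r>2$. The one-sided limits at $r=2$ differ by $\partial_tF(2,0)$. The convergence therefore cannot be uniform, which proves (a).

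*2. Second differences.* For $y$ near $2$ and small $\delta>0$, let
$$
\mathcal D_yU=2U(y)-U(y+\delta)-U(y-\delta).
$$
Applied along a fixed ray, this is a functional of norm $4$ on $C(\overline\Omega)$. We have $|U_t'|\ge c|r-R|^t$ and $|U_t''|\le Ct|r-R|^{t-1}$. Therefore

$$
\mathcal D_{R(t)}U_t\ge c\,\delta^{1+t},\qquad|\mathcal D_yU_t|\le\frac{C\,t\,\delta^2}{|y-R(t)|}\quad\text{if }|y-R(t)|\ge2\delta. \tag{5.1}
$$

Let $\tau=1/\log n$. For large $n$, the set $R([\tau,2\tau])$ contains an interval of length $c_0\tau$. Put $h=c_0\tau/(4n)$ and $\delta=\epsilon h$, where $\epsilon\le1/2$ will be fixed independently of $n$. For large $n$ we have $\delta\ge n^{-2}$, so $\delta^t\ge e^{-4}$ for $t\le2\tau$. Thus

$$
\mathcal D_{R(t)}U_t\ge c_1\delta\qquad(\tau\le t\le2\tau), \tag{5.2}
$$

with $c_1$ independent of $\epsilon$.

*3. Proof of (b).* Let $t_k=1/(p_k-1)$. Since $2nh<c_0\tau$, there is $t\in[\tau,2\tau]$ with $|R(t)-R(t_k)|\ge h$ for all $k$. By (5.1) and (5.2),
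$$
\mathcal D_{R(t)}\Big(U_t-\sum_kb_kU_{t_k}\Big)\ge(c_1-C\Lambda\epsilon)\,\delta .
$$
For small $\epsilon$ the error is thus at least $c_1\delta/8$, which has the required order.

*4. Proof of (c).* Choose $t_1,\dots,t_{2n}\in[\tau,2\tau]$ so that the points $R(t_j)$ have spacing $h$. Let $M_{ij}=\mathcal D_{R(t_i)}U_{t_j}$. Then
$$
M_{jj}\ge c_1\delta,\qquad|M_{ij}|\le\frac{C\epsilon\tau\delta}{|i-j|}\quad(i\ne j).
$$
Since $\tau\log n=1$, the off-diagonal entries in each row and each column have absolute sum at most $C\epsilon\delta$. For small $\epsilon$, every singular value of $M$ is therefore at least $c_1\delta/2$.

Suppose that each $u_p$ lies within distance $e_n$ of $W$. Then $M$ differs entrywise by at most $4e_n$ from a matrix of rank at most $n$. The squared Frobenius distance from $M$ to any such matrix is at least $n(c_1\delta/2)^2$. Hence
$$
(2n)^2(4e_n)^2\ge n(c_1\delta/2)^2 .
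$$
This gives $e_n\ge c\,\delta/\sqrt n$, which proves (c). ∎

## 6. Conclusions

Under the hypotheses of Theorems 4.1 and 4.2, the solutions form a curve of finite length in $C(\overline\Omega)$ that ends at $u_\infty$. For the distance-to-boundary problem, this proves the continuity in $p$ assumed in [1], makes it quantitative, and extends it to $p=\infty$. It also shows that using $u_\infty$ as a training label at a large exponent $P$, as is done there, introduces a label error of at most $C/P$. Training exponents equally spaced in $1/p$ give an interpolation error whose worst-case order is optimal among stable rules, up to a logarithm.

We do not claim that the endpoint exponent $1/2$ in Theorem 4.2 is optimal; Bungert's example [6] shows that it cannot exceed $1$. For unrestricted trunk functions, a gap remains between the upper bound $n^{-1}$ and the lower bound $n^{-3/2}/\log n$. Nonconstant sources and the mixed Dirichlet–Neumann problem of [1] are not covered by our proofs.

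## References

[1] T. S. Au Yeung, K. C. Cheung, H. Potgieter, S. J. Ruuth, S. See, Deep-learning solvers and surrogates for infinity and $p$-Laplace problems, arXiv:2609.30809 (2026).

[2] T. Bhattacharya, E. DiBenedetto, J. Manfredi, Limits as $p\to\infty$ of $\Delta_pu_p=f$ and related extremal problems, Rend. Sem. Mat. Univ. Politec. Torino, special issue (1989) 15–68.

[3] R. Jensen, Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient, Arch. Rational Mech. Anal. 123 (1993) 51–74.

[4] P. Lindqvist, Stability for the solutions of $\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f$ with varying $p$, J. Math. Anal. Appl. 127 (1987) 93–102.

[5] T. Kurkinen, Q. Liu, Quantitative stability for quasilinear parabolic equations, arXiv:2602.12657 (2026).

[6] L. Bungert, The convergence rate of $p$-harmonic to infinity-harmonic functions, arXiv:2302.08462 (2023).

[7] F. Bozorgnia, M. Bayrami-Aminlouee, K. Mamayusupov, A quantitative convergence rate for torsional creep to the distance function as $p$ tends to infinity, arXiv:2609.06534 (2026).

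[8] L. C. Evans, Adjoint and compensated compactness methods for Hamilton–Jacobi PDE, Arch. Ration. Mech. Anal. 197 (2010) 1053–1088.

[9] L. C. Evans, C. K. Smart, Adjoint methods for the infinity Laplacian partial differential equation, Arch. Ration. Mech. Anal. 201 (2011) 87–113.

[10] L. E. Payne, G. A. Philippin, Some applications of the maximum principle in the problem of torsional creep, SIAM J. Appl. Math. 33 (1977) 446–455.

[11] B. Kotschwar, L. Ni, Local gradient estimates of $p$-harmonic functions, $1/H$-flow, and an entropy formula, Ann. Sci. Éc. Norm. Supér. 42 (2009) 1–36.

[12] J. Heinonen, T. Kilpeläinen, O. Martio, Nonlinear Potential Theory of Degenerate Elliptic Equations, Oxford University Press, 1993.

[13] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[14] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

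[15] S. Lanthaler, S. Mishra, G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, Trans. Math. Appl. 6 (2022) tnac001.
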